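\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[authoryear, round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}:}

\title{Limit Theorems for Additive Functionals of Reflecting Diffusions:
A Proof without Regeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the strong law and central limit theorem (CLT)
of Glynn and Wang for additive functionals of a reflecting diffusion that include
a boundary term. The hypotheses are theirs: the diffusion is positive Harris
recurrent, the associated Poisson equation has a $C^2$ solution with finite
variance constant, and the interior and boundary rates are nonnegative. The last
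condition is needed here only for the strong law. Both limits are obtained from
every starting point, directly from the definition of Harris recurrence and four
textbook theorems. Regeneration is replaced by a Borel--Cantelli argument, and
the ergodic theorem for boundary functionals by monotone interpolation.
\end{abstract}

\section{Introduction}

When a queue or a storage system is modeled by a reflecting diffusion $X$, costs
accrue both with the passage of time and through pushing at the boundary, which
may represent lost customers or idle capacity. The total cost up to time $t$ is
\[
A(t)=\int_0^t f(X(s))\,ds+\int_0^t r(X(s))\,d|k|(s),
\]
where $|k|$ is the cumulative amount of pushing. Suppose that $X$ is positive
Harris recurrent, that a $C^2$ function $u$ and a constant $\alpha$ solve the
Poisson equation \eqref{poisson} below, and that the constant $\eta^2$ in
\eqref{variance} is finite. For nonnegative $f$ and $r$,
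\citet[Theorem 2.1]{GW} establish two limits as $t\to\infty$, each valid from
every starting point.

\step{The Strong Law} $A(t)/t\to\alpha$ almost surely.

\step{The Central Limit Theorem} $t^{-1/2}(A(t)-\alpha t)\Rightarrow\eta N(0,1)$,
where $\Rightarrow$ is convergence in distribution and $N(0,1)$ is standard
normal.

\medskip
The purpose of this paper is to simplify the proof of that theorem. (We refer
throughout to the arXiv version of their paper, whose separate large deviations
result is not considered here.) We keep the martingale of Glynn and Wang, which
expresses $A(t)-\alpha t$ as a stochastic integral plus the remainder
$u(X(t))-u(X(0))$. The difficulty lies in this remainder, since $u$ need not be
integrable and the law of $X(t)$ need not converge. Glynn and Wang dispose of it
in the stationary case. To reach other starting points, they invoke the ergodic
theorem for general additive functionals of Harris processes, and then the
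one-dependent regenerative structure of such processes; see \citet{Sigman}.

Both of these tools can be dispensed with. An application of Fubini's theorem
shows that any almost sure property of the stationary process is shared by some
time shift of the process started at $x$. We apply this to a bound on $u(X)$ over
a sequence of widening time windows. The windows eventually absorb the shift, and
the CLT follows. For the strong law, we sample $A$ at times when $|u(X)|$ is below
a fixed level, and interpolate. The argument uses no small sets, splitting,
coupling, or strong Markov property. Apart from It\^o's formula, it quotes only
the following three theorems; see Chapters 7, 10, and 18 of \citet{Kallenberg}.

\step{L\'evy's zero--one law} If $(\mathcal F_n)$ is a filtration and
$G\in\sigma(\bigcup_n\mathcal F_n)$, then $P(G\mid\mathcal F_n)\to I(G)$ a.s.

\step{Birkhoff's theorem} If $X$ is a stationary process with continuous paths
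whose shift-invariant events all have probability $0$ or $1$, and
$E|g(X(0))|<\infty$, then $t^{-1}\int_0^t g(X(s))\,ds\to Eg(X(0))$ a.s.

\step{The Dambis--Dubins--Schwarz theorem} A continuous local martingale $M$ with
$M(0)=0$ and quadratic variation $Q$ can be written as $M(t)=W(Q(t))$, where $W$
is a standard Brownian motion on a possibly enlarged probability space.

\medskip
Several of the ingredients have a long history. The martingale method for
continuous-time Markov processes is developed in \citet{Bhattacharya}, who allows
an arbitrary start when the transition probabilities converge in total variation;
see Section 8 of \citet{CCG} for related results under absolute continuity
assumptions. Boundary terms in particular one-dimensional models are treated by
\citet{Williams} and \citet{MS}. The zero--one law and ergodic theorem that we
reprove in Section 2 are classical; see \citet{AKR}. In discrete time, limit
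theorems are moved between initial laws by means of invariant events and harmonic
functions in Section 17.1 of \citet{MT}, and \citet{Forre} gives a recent
treatment of the strong law in this spirit. Our statement about time shifts is a
weak form, for null sets only, of the shift-coupling of \citet{AT} and
\citet{Thorisson}, and the interpolation is the familiar one from renewal theory.
What we add is the observation that this weak form, applied to widening windows,
is enough for the whole theorem.

Section 2 describes the model and derives what we need from Harris recurrence.
Section 3 proves the two limit theorems. Section 4 gives an example in which the
hypotheses hold but convergence in total variation fails.

\section{Time Shifts of a Harris Recurrent Diffusion}

Let $S$ be the closure of a connected open subset of $\mathbb R^d$, and let
$\gamma$ be an inward-pointing, possibly oblique, vector field on $\partial S$.
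For each $x\in S$, we suppose that under $P_x$ there are a continuous $S$-valued
process $X$ and a continuous process $k$ of bounded variation such that
\begin{equation}\label{sde}
X(t)=x+\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dB(s)+k(t),
\qquad k(t)=\int_0^t\gamma(X(s))\,d|k|(s).
\end{equation}
Here $B$ is a standard $d$-dimensional Brownian motion, and the total variation
$|k|$ grows only while $X$ is on $\partial S$. All functions and sets are Borel,
and $\sigma$ may be degenerate. The recurrence hypothesis is that of \citet{GW}.

\medskip\noindent
A1: Under $(P_x:x\in S)$, $X$ is a time-homogeneous Markov process with a
stationary distribution $\pi$. There is a nonzero $\sigma$-finite measure $\phi$
on $S$ such that, if $\phi(D)>0$, then $\int_0^\infty I(X(s)\in D)\,ds=\infty$
$P_x$-a.s.\ for every $x\in S$.

\medskip\noindent
Put $P_\pi=\int_S P_x\,\pi(dx)$ and $\mathcal F_t=\sigma(X(s):s\le t)$. For a
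continuous path $\omega$, let $\theta_s\omega=\omega(s+\cdot)$. Note that
$\phi\ll\pi$: a $\pi$-null set has expected occupation time zero under $P_\pi$,
so A1 forces it to be $\phi$-null.

\step{Shifting the path} Let $H$ be a set of continuous paths, and put
$h(y)=P_y(X\in H)$. The Markov property gives
\[
P_x\bigl(h(X(s))=1,\ \theta_sX\notin H\bigr)=0\qquad\text{for every }s\ge0.
\]
By Fubini's theorem, it is then $P_x$-a.s.\ true that $\theta_sX\in H$ for almost
every $s$ at which $h(X(s))=1$. If $\phi(h=1)>0$, these times have infinite
Lebesgue measure by A1. Hence, for every $x\in S$,
\begin{equation}\label{shift}
P_x\text{-a.s., there exists }s\ge0\text{ with }\theta_sX\in H.
\end{equation}
In particular, \eqref{shift} holds whenever $P_\pi(X\in H)=1$, because $h$ then
equals $1$ $\pi$-a.e., and therefore $\phi$-a.e.

\step{Time averages} Suppose that $H$ is invariant, meaning that
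$\theta_s^{-1}H=H$ for all $s$. By the Markov property and L\'evy's zero--one law,
\[
h(X(n))=P_\pi(X\in H\mid\mathcal F_n)\to I(X\in H)\qquad P_\pi\text{-a.s.}
\]
Every $X(n)$ has law $\pi$, so $h\in\{0,1\}$ $\pi$-a.e., and therefore
$\phi$-a.e. Thus \eqref{shift} applies to $H$ or to its complement. By invariance,
that set has probability one under every $P_x$, and so under $P_\pi$.

Birkhoff's theorem now shows that, for $\pi$-integrable $g\ge0$,
\begin{equation}\label{ergodic}
\frac1t\int_0^t g(X(v))\,dv\to\int_S g\,d\pi
\end{equation}
$P_\pi$-a.s. By \eqref{shift}, this limit holds $P_x$-a.s.\ for some shift
$\theta_sX$. It then holds for $X$ itself, provided that the omitted piece
$\int_0^s g(X(v))\,dv$ is finite.

\step{The remainder} Let $u:S\to\mathbb R$ be continuous, so that
$\max_{0\le v\le n}|u(X(v))|$ is a finite random variable for each $n$. From any
sequence of times tending to infinity we can therefore extract a subsequence
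$(t_n)$ that grows fast enough to ensure that
\[
t_n\ge n\qquad\text{and}\qquad
P_\pi\Bigl(\max_{0\le v\le n}|u(X(v))|>t_n^{1/2}/n\Bigr)\le2^{-n}.
\]
By stationarity and the Borel--Cantelli lemma, $P_\pi(X\in H)=1$ for
\[
H=\Bigl\{\omega:\ \max_{t_n-n\le v\le t_n}|u(\omega(v))|\le t_n^{1/2}/n
\ \text{ for all large }n\Bigr\}.
\]
So \eqref{shift} provides, $P_x$-a.s., an $s$ with $\theta_sX\in H$. Once
$n\ge s$, the time $t_n-s$ lies in the window $[t_n-n,t_n]$. Consequently,
\[
|u(X(t_n))|=|u((\theta_sX)(t_n-s))|\le t_n^{1/2}/n\qquad\text{for all large }n.
\]
Every sequence of times tending to infinity thus has a subsequence along which
$t^{-1/2}u(X(t))\to0$ $P_x$-a.s., and this implies convergence in probability.
We have proved the following.

\begin{theorem}\label{harris}
Assume A1, and let $x\in S$.
\begin{enumerate}
\item[(a)] If $g\ge0$ is $\pi$-integrable and $\int_0^t g(X(v))\,dv<\infty$ for
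all $t$, $P_x$-a.s., then \eqref{ergodic} holds $P_x$-a.s.
\item[(b)] If $u:S\to\mathbb R$ is continuous, then $t^{-1/2}u(X(t))\to0$ in
$P_x$-probability as $t\to\infty$.
\end{enumerate}
\end{theorem}

\section{The Strong Law and the CLT for the Additive Functional}

Write $\nabla u$ as a row vector, and let
\[
\mathcal L=\sum_{i=1}^d\mu_i\frac{\partial}{\partial x_i}
+\frac12\sum_{i,j=1}^d(\sigma\sigma^T)_{ij}
\frac{\partial^2}{\partial x_i\partial x_j}.
\]
Assume A1, and suppose that $u\in C^2(S)$ and $\alpha\in\mathbb R$ satisfy
\begin{equation}\label{poisson}
\mathcal Lu=f-\alpha\ \text{ on }S,\qquad
\nabla u\,\gamma=r\ \text{ on }\partial S,
\end{equation}
and that
\begin{equation}\label{variance}
\eta^2=\int_S|\nabla u(y)\sigma(y)|^2\,\pi(dy)<\infty.
\end{equation}
We fix $x\in S$ and work under $P_x$. It\^o's formula, together with \eqref{sde}
and \eqref{poisson}, gives the decomposition of Glynn and Wang:
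\begin{equation}\label{decomposition}
A(t)-\alpha t=u(X(t))-u(x)-M(t),\qquad
M(t)=\int_0^t\nabla u(X(s))\sigma(X(s))\,dB(s).
\end{equation}

\step{The martingale} The continuous local martingale $M$ has quadratic variation
\[
Q(t)=\int_0^t|\nabla u(X(s))\sigma(X(s))|^2\,ds,
\]
which is finite for every $t$. Theorem \ref{harris}(a) therefore yields
$Q(t)/t\to\eta^2$ a.s. The next step is standard. Write $M(t)=W(Q(t))$ with $W$ a
Brownian motion. Since $W$ is continuous and $W(v)/v\to0$ a.s.\ as $v\to\infty$,
\begin{equation}\label{mlln}
M(t)/t\to0\qquad\text{a.s.}
\end{equation}
For each $t>0$, the process $W_t(v)=t^{-1/2}W(tv)$ is again a standard Brownian
motion. Because $Q(t)/t$ converges to a constant, $(W_t,Q(t)/t)\Rightarrow
(W,\eta^2)$ in $C[0,\infty)\times[0,\infty)$. The map $(w,v)\mapsto w(v)$ is
continuous, so
\begin{equation}\label{mclt}
t^{-1/2}M(t)=W_t(Q(t)/t)\Rightarrow W(\eta^2).
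\end{equation}
The limit has the law of $\eta N(0,1)$, including when $\eta=0$.

\step{The central limit theorem} Divide \eqref{decomposition} by $t^{1/2}$. The
first two terms on the right tend to zero in probability, by Theorem
\ref{harris}(b). The third converges in distribution to $\eta N(0,1)$, by
\eqref{mclt} and the symmetry of the normal law. This proves the CLT.

\step{The strong law} Now let $f$ and $r$ be nonnegative, so that $A$ is
nonnegative and nondecreasing. Choose $K$ so that the closed set $D=\{|u|\le K\}$
has $\pi(D)>0$, and put
\[
T_n=\inf\Bigl\{t\ge0:\int_0^t I(X(s)\in D)\,ds=n\Bigr\},\qquad n\ge1.
\]
By Theorem \ref{harris}(a), almost surely every $T_n$ is finite and
$n/T_n\to\pi(D)$. Hence $T_n\to\infty$ and $T_{n+1}/T_n\to1$. The path visits $D$
at times arbitrarily close to $T_n$, so $X(T_n)\in D$. Thus $|u(X(T_n))|\le K$,
and \eqref{decomposition} and \eqref{mlln} give $A(T_n)/T_n\to\alpha$ a.s. For
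$T_n\le t\le T_{n+1}$,
\[
\frac{A(T_n)}{T_{n+1}}\le\frac{A(t)}{t}\le\frac{A(T_{n+1})}{T_n},
\]
and both bounds converge to $\alpha$. This completes the proof of the theorem of
Glynn and Wang, in the following form.

\begin{theorem}\label{main}
Assume A1, and let $u\in C^2(S)$ and $\alpha\in\mathbb R$ satisfy \eqref{poisson}
and \eqref{variance}. Then, for every $x\in S$,
\[
t^{1/2}\Bigl(\frac{A(t)}{t}-\alpha\Bigr)\Rightarrow\eta N(0,1)
\]
under $P_x$ as $t\to\infty$. If in addition $f$ and $r$ are nonnegative, then,
for every $x\in S$,
\[
\frac{A(t)}{t}\to\alpha\qquad P_x\text{-a.s.}
\]
\end{theorem}

Only events determined by the path of $X$ were ever shifted. In particular, we
did not need to know that the boundary term is a functional of that path, or to
identify its stationary mean.

\section{A Periodic Reflecting Diffusion}

If the law of $X(t)$ converges in total variation, as in \citet{Bhattacharya},
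then Theorem \ref{harris}(b) is immediate. The following example, which plays no
part in the proof, shows that the hypotheses of Theorem \ref{main} do not permit
this shortcut.

\begin{example}\textit{Rotation Outside a Disk:}
Let $S=\{x\in\mathbb R^2:|x|\ge1\}$ and $e(x)=x/|x|$. Take $\gamma=e$ and
$\mu(x)=-e(x)+(-x_2,x_1)^T$, and let $\sigma(x)$ have columns $e(x)$ and $0$. The
radius $R=|X|$ is then a Brownian motion with drift $-1$ reflected at $1$, while
the angle advances at unit speed. A stationary law $\pi$ is obtained by taking
$R-1$ exponential with mean $1/2$ and the angle independent and uniform.

Let $p$ be the time of one revolution. For each $s$, the points $X(s+np)$,
$n\ge0$, lie on one ray. Their radii form a skeleton chain of reflecting Brownian
motion with negative drift, which is Harris recurrent with respect to Lebesgue
measure on $[1,\infty)$. A set of positive area meets this ray in positive length
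for a non-null set of $s\in[0,p)$, so Fubini's theorem shows that its occupation
time is a.s.\ infinite. Thus A1 holds, with $\phi$ equal to Lebesgue measure.

For $f=0$ and $r=1$, conditions \eqref{poisson} and \eqref{variance} hold with
$u(x)=|x|$ and $\alpha=\eta=1$, so Theorem \ref{main} applies to $A=|k|$. Yet under
$P_x$ the law of $X(t)$ is carried by a single ray, and is singular with respect
to $\pi$ for every $t$.
\end{example}

\end{document}
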